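# The Sharp Long-Horizon Constant in Residual Error Bounds for Water Hammer with Quadratic Friction

Claude

*Autonomous unpublished manuscript*

**Keywords:** water hammer, a posteriori error estimates, physics-informed neural networks, nonlinear damping, granular media equation

## ABSTRACT

Salem and Saif certify neural approximations of water hammer by bounding the squared error at time $T$ by $2T$ times the squared interior residual, plus a boundary term. Their proof discards the friction dissipation. We determine how much this costs on long horizons. Consider a reservoir–pipe–valve system with quadratic friction whose valve closes in finite time, and a bounded transient that is not at rest at closure. Among approximations with exact initial state and total $L^2$ residual $\rho$ below a horizon-independent threshold, the best constant $K$ in $\|\mathrm{error}(T)\|^2\le K\rho^2$ satisfies

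$$\lim_{T\to\infty}\frac KT=\frac{1+m}{1+5m}.$$

Here $m\in(0,1]$ is the fraction of a period occupied by a three-valued wave to which the rescaled transient converges. Every such $m$ occurs, and $m=1$ for Baire-generic states at closure. The constant is therefore never asymptotically below $T/3$ and generically equals it, for every positive friction number. Interior, reservoir and valve residuals each attain the same constant. The upper bound is nonlinear and covers errors as large as the decaying transient itself.

## NOMENCLATURE

| Symbol | Definition |
|---|---|
| $u=(h,q)$, $\tilde u$ | exact and approximate head and discharge |
| $\lambda$, $T_c$ | friction number and closure time |
| $\rho$, $K$ | total residual and best stability constant |
| $F$, $\theta$ | rescaled Riemann invariant and time in return periods |
| $\mathcal S$, $\mathcal A$ | return map and averaged friction |
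| $\sigma$, $m$ | limiting wave and measure of its support |
| $\gamma$, $k$ | $2m/(1+m)$ and $1+2\gamma$ |

## 1. INTRODUCTION

A surrogate for a hydraulic transient can be checked without knowing the true solution, provided that small residuals force a small error. The value of the check depends on the constant in this implication. For water hammer the difficult period begins when the valve has closed. Both ends then reflect without loss, so a residual in resonance with the wave accumulates, and only friction opposes it.

Salem and Saif [1, Theorem 1] use the monotonicity of friction to obtain the constant $2T$ for the squared interior residual. With exact boundary data their energy argument gives $T$, which is asymptotically optimal without friction. They name the discarded dissipation as a main source of slack. They also argue that boundary residuals are more harmful than interior ones: the valve residual enters their bound through a square root, and a soft reservoir condition is assigned a factor $e^T$ [1, Proposition 2].

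Quadratic friction is a borderline case for this question. The wave decays like $1/(\lambda t)$, so the damping felt by an error has order $1/t$ whatever the value of $\lambda$. Such damping changes the constant without changing the order of growth. Its exact effect depends on the shape of the wave at late times, which must therefore be found as well.

### 1.1. Contributions

The results concern $\lambda>0$, a valve that closes in finite time, and bounded transients not at rest at closure. Approximations have the exact initial state.

1. **The limiting wave.** The Riemann invariant, multiplied by $\lambda t$, converges along almost every characteristic to $4\sigma/(1+m)$, where $\sigma\in\{-1,0,1\}$ (Theorem 5).

2. **A lower bound.** The best constant is at least $\big(\frac{1+m}{1+5m}-o(1)\big)T$. This holds for arbitrarily small residuals confined to the interior, to the reservoir or to the valve (Theorem 7). Friction thus improves the error bound $\sqrt T\rho$ by at most $\sqrt3$ asymptotically.

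3. **A matching nonlinear estimate.** The same constant is an asymptotic upper bound for all residuals below a threshold independent of $T$ (Theorem 8). In this range soft boundary conditions cost neither an exponential nor a square root.

4. **The constants that occur.** The limit of $K/T$ takes every value in $[1/3,1)$ (Theorem 9). It is $1/3$ for generic states at closure (Theorem 11), and for rapid, uniformly decreasing Lipschitz closures from steady flow when $\lambda$ is small (Corollary 12).

### 1.2. Organisation

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 reduces the problem to a return map. Section 5 proves the main results, Section 6 describes their limits, and Section 7 concludes.

## 2. RELATED WORK

**Residual certificates.** Mishra and Molinaro [2] derive network error bounds from stability of the equation. Hillebrecht and Unger [3] give computable versions through semigroup estimates. Halilovic and Heinzel [4] give an energy certificate for the linear wave equation. The closest result to ours is that of [1]. We know of no earlier determination of the optimal constant in the presence of quadratic friction.

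**Nonlinearly damped waves.** After closure the system is a string with quadratic damping. The monotonicity of $L^p$ norms of its Riemann invariants is due to Haraux [5]. Chitour et al. [6] use it for differences of solutions and prove decay estimates. Liao [7] obtains sharp decay orders for suprema over initial data in a model with a restoring force, and records Haraux's question about individual solutions. Ghisi, Gobbino and Haraux [8] find limiting profiles for a nonlocal model of the damping. Our problem needs the profile and its exact amplitude for the local equation, since the order of decay does not determine the constant.

**Averaging and granular media.** Averaging along characteristics, and the emergence of piecewise constant waves in averaged equations, go back at least to Chikwendu and Kevorkian [9]. Formal multiscale models of water hammer appear in [10, 11]. Our averaged equation is the Lagrangian form of the homogeneous granular media equation of Benedetto, Caglioti and Pulvirenti [12]. Its two-point cooling state corresponds to a square wave. Caglioti and Villani [13] showed that this state can attract very slowly, and our proofs use no convergence rate.

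We borrow two further tools. One is the conditional positivity of the kernel $|x|^3$, used for interaction energies by Lopes [14]. The other is the storage function method of Willems [15].

## 3. PROBLEM FORMULATION

### 3.1. Governing System and Residuals

Fix $\lambda>0$ and write $\phi(v)=v|v|$. The nondimensional system of [1] on $0<x<1$ is

$$h_t+q_x=0,\qquad q_t+h_x+\lambda\phi(q)=0,\qquad h(0,t)=0,\qquad q(1,t)=\tau(t)\psi(h(1,t)).$$

We make three assumptions.

**A1.** The opening $\tau\ge0$ is bounded, measurable and zero for $t\ge T_c$, where $T_c\ge0$.

**A2.** The valve law $\psi$ is continuous and nondecreasing. This includes the orifice law.

**A3.** The solution $u=(h,q)$ is bounded on bounded time intervals, and $u(\cdot,T_c)\ne0$.

The residuals of a bounded pair $\tilde u=(\tilde h,\tilde q)$ on $(0,1)\times(0,T)$ are

$$r_c=\tilde h_t+\tilde q_x,\quad r_m=\tilde q_t+\tilde h_x+\lambda\phi(\tilde q),\quad r_0=\tilde h(0,\cdot),\quad r_v=\tilde q(1,\cdot)-\tau\psi(\tilde h(1,\cdot)).$$

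If $r_c,r_m\in L^2$, then $\tilde q\pm\tilde h$ are absolutely continuous along almost every characteristic, so traces exist. We call such a pair *admissible* if $\tilde u(\cdot,0)=u(\cdot,0)$. Set

$$\rho=\|(r_c,r_m)\|_{L^2((0,1)\times(0,T))}+\|r_0\|_{L^2(0,T)}+\|r_v\|_{L^2(0,T)},$$

$$K(T,\rho_0)=\sup\Big\{\rho^{-2}\|\tilde u(T)-u(T)\|^2_{L^2(0,1)}:\ \tilde u\text{ admissible},\ 0<\rho\le\rho_0\Big\}.$$

### 3.2. Characteristic Structure

Let $\mathbb T=\mathbb R/4\mathbb Z$ carry Lebesgue measure normalised to mass one. Its norms are $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal X$ be the space of $X\in L^\infty(\mathbb T)$ with $X(s+2)=-X(s)$. Every such function has a symmetric distribution. Pointwise statements are understood almost everywhere.

Extend $q$ evenly and $h$ oddly to $(-1,1)$, and continue $w=q+h$ to an element of $\mathcal X$. Then $\|w\|=\|u\|_{L^2(0,1)}$. Form $\tilde w$ from $\tilde u$, and $f$ from $(r_c,r_m)$, in the same way. Away from the integers,

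$$\tilde w_t+\tilde w_x=-\tfrac\lambda4\,\phi\big(\tilde w(x)+\tilde w(-x)\big)+f.$$

At even integers $\tilde w$ jumps by $\pm2r_0$. After closure it jumps by $\pm2r_v$ at odd integers.

Before closure, write $(e,\varepsilon)=\tilde u-u$ at the valve. By A2, $(\varepsilon-r_v)e\ge0$, so $|\varepsilon-e|\le|\varepsilon+e|+2|r_v|$. Hence at all times $|\tilde w-w|$ grows by at most $2|r_v|$ across an odd integer.

Put $t=T_c+2\theta$ and

$$F(s,\theta)=\tfrac\lambda2\,w(s+2\theta,t),\qquad F^*(s,\theta)=F(-s-4\theta,\theta).$$

Define $\tilde F$ likewise, and let $D=\tilde F-F$. For $\theta\ge0$ the exact system is

$$F_\theta=-\phi(F+F^*).\tag{1}$$

The operation $*$ is a measure-preserving involution. In a unit interval of $\theta$, the point $-s-4\theta$ sweeps $\mathbb T$ exactly once.

For a $\theta$-interval $I$ of length at most one, define the forcing received by the characteristic $s$ as

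$$g_I(s)=\tfrac\lambda2\Big(\int|f|\,dt+2|r_0|+2|r_v|\Big).$$

The integral follows the characteristic. Each boundary term is evaluated at the crossing of that boundary, which occurs at most once. Cauchy–Schwarz gives $\|g_I\|\le\lambda\rho_I/\sqrt2$, where $\rho_I$ is the total residual during $I$. By Minkowski's inequality, disjoint intervals satisfy

$$\sum_I\|g_I\|^2\le R^2,\qquad R=\lambda\rho/\sqrt2.\tag{2}$$

With $\theta_T=(T-T_c)/2$ and $N=\lfloor\theta_T\rfloor$,

$$\frac{\|\tilde u(T)-u(T)\|^2}{T\rho^2}=(1+o(1))\frac{\|D(\theta_T)\|^2}{NR^2}\qquad(T\to\infty).\tag{3}$$

### 3.3. The Return Map

Picard iteration solves (1) locally in $\mathcal X$, in both time directions. The difference of two solutions obeys

$$D_\theta=-a(D+D^*),\qquad a=a^*=2\int_0^1|F+F^*+\nu(D+D^*)|\,d\nu.\tag{4}$$

For odd increasing $j$,

$$\int a(D+D^*)j(D)=\tfrac12\int a(D+D^*)\big(j(D)+j(D^*)\big)\ge0.$$

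The forward flow is therefore global and nonexpansive in every $L^p$, $1\le p\le\infty$, as in [5, 6].

Let $\mathcal S$ be its time-one map, and write $F_n=F(\cdot,n)=\mathcal S^nF_0$. Backward uniqueness and continuous dependence show that $\mathcal S$ is injective and open in the supremum norm. The same holds on the continuous functions in $\mathcal X$.

## 4. METHOD

In this section $c,C,\delta$ denote positive absolute constants, and $F^\sharp(s)=\sup_{\theta\in I}|F(s,\theta)|$.

### 4.1. One Period with Residuals

**Lemma 1.** Let $I=[\theta_0,\theta_1]$ have length at most one. Let $F$ be exact on $I$, and let $\tilde F$ be bounded with forcing $g=g_I$. Put $d=|D(\theta_0)|+g$.

(a) If $|F|\le B$, then $D^\sharp\le d+e^{4B+2}(4B+2\|d\|)\|d\|$, provided the last term is less than one.

(b) If the valve is closed, $D(\theta_0)=0$ and $\epsilon=\|F(\theta_0)\|+\|g\|\le\delta$, then $\|D^\sharp\|\le(1+C\epsilon)\|g\|$.

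*Proof.* Split the friction difference at $\phi(F+\tilde F^*)$. The part $\phi(\tilde F+\tilde F^*)-\phi(F+\tilde F^*)$ has the sign of $D$ and can only decrease $|D|$. The other part gives

$$|D(s,\theta)|\le d(s)+\int_{\theta_0}^\theta\big(2|F|+|F^*|+|\tilde F^*|\big)|D^*|.\tag{5}$$

For (a), let $y(\theta)=\|(|D|-d)_+\|_\infty$. The integrand is at most $4B|D^*|+|D^*|^2$, so

$$y(\theta)\le4B\|d\|+2\|d\|^2+\int_{\theta_0}^\theta(4By+2y^2).$$

Apply Grönwall's inequality while the right side is at most one. The hypothesis keeps it below one throughout $I$.

For (b), compare both $F$ and $\tilde F$ with the zero solution using (a). This gives $\|F^\sharp\|,\|\tilde F^\sharp\|\le2\epsilon$. By (5), $D^\sharp\le g+(2F^\sharp+4\epsilon)\|D^\sharp\|$. Hence $\|D^\sharp\|\le\|g\|+8\epsilon\|D^\sharp\|$. ■

### 4.2. Dissipation

**Lemma 2.** If $X\in\mathcal X$ and $\|X\|\le\delta$, then

$$|\mathcal SX|\le\frac{|X|}{1+|X|/2}+4\|X\|^2,\qquad\|\mathcal SX\|\le\frac{\|X\|}{1+c\|X\|}.\tag{6}$$

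Moreover $\|\mathcal S^nX\|_\infty\to0$ for every $X\in\mathcal X$.

*Proof.* Let $F$ start from $X$. For $x\ge0$ one has $\phi(x+y)\ge x^2/2-y^2$, so $|F|_\theta\le-F^2/2+(F^*)^2$. Lemma 1(a) gives $\int_0^1(F^*)^2\le\|F^\sharp\|^2\le4\|X\|^2$. Scalar comparison proves the first inequality.

For any $X\in\mathcal X$, the energy identity reads

$$\Delta:=\|X\|^2-\|\mathcal SX\|^2=\int_0^1\|F+F^*\|_3^3\,d\theta.$$

By (1), $\|F(\theta)-X\|_1\le\Delta^{2/3}$ for $\theta\le1$. Since $X$ has mean zero,

$$\|X\|_1\le\iint|X(s)+X(y)|\,dy\,ds\le\Delta^{1/3}+2\Delta^{2/3}.\tag{7}$$

Now let $0<b=\|X\|\le\delta\le1/40$ and $E=\{|X|>80b\}$. If $\int_EX^2\le b^2/2$, then $\|X\|_1\ge b/160$, and (7) gives $\Delta\ge(b/480)^3$. Otherwise $\|X/(1+|X|/2)\|^2\le b^2(1-10b)$, and the first inequality gives $\|\mathcal SX\|\le b-b^2$. In both cases $\|\mathcal SX\|\le b-cb^2\le b/(1+cb)$.

Along any orbit $\Delta\to0$. By (7) and boundedness, $\|\mathcal S^nX\|\to0$. The nonincreasing sequence $\|\mathcal S^nX\|_\infty$ then has a limit $\mu\le\mu/(1+\mu/2)$, so $\mu=0$. ■

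The map $x\mapsto x/(1+cx)$ is increasing and 1-Lipschitz on $[0,\infty)$, and its $L$th iterate is at most $1/(cL)$. For nonnegative sequences it follows that

$$x_{n+1}\le\frac{x_n}{1+cx_n}+b_n\quad(N-L\le n<N)\quad\Longrightarrow\quad x_N\le\frac1{cL}+\sum_{n=N-L}^{N-1}b_n.\tag{8}$$

### 4.3. Averaging

Define $\mathcal AX(s)=\int\phi(X(s)+X(y))\,dy$. Pairing $y$ with $y+2$ gives

$$\mathcal AX(s)=2\|X\|_1X(s)+\operatorname{sgn}X(s)\int\big(|X(s)|-|X(y)|\big)_+^2\,dy.\tag{9}$$

**Lemma 3.** Write $\mathcal S=\mathrm{Id}-\mathcal A+\mathcal E$. If $\|X\|_\infty,\|Y\|_\infty\le\mu\le1/8$, then

$$|\mathcal EY-\mathcal EX|\le C\mu^2\big(|Y-X|+\|Y-X\|_1\big).$$

In particular $|\mathcal EX|\le C\mu^3$.

*Proof.* Put $H=|Y-X|+\|Y-X\|_1$. In (4) we have $0\le a\le4\mu$, so $D^\sharp\le|Y-X|+4\mu\|D^\sharp\|_1$. Hence $D^\sharp\le H$ and $|D(\theta)-D(0)|\le C\mu H$.

Both solutions move by at most $4\mu^2$ during the period. Replacing them by $X$ and $Y$ in the formula for $a$ changes $a$ by $O(\mu^2)$. Making this replacement throughout $\int_0^1a(D+D^*)\,d\theta$ therefore costs $O(\mu^2H)$, and the result is $\mathcal AY-\mathcal AX$. ■

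### 4.4. Convexity

The operator $\mathcal A$ is the $L^2$ gradient of $\Phi(X)=\frac16\iint|X(s)+X(y)|^3\,dy\,ds$. The useful feature of the next inequality is that its modulus depends only on the base point.

**Lemma 4.** For all $X,Y\in\mathcal X$,

$$\Phi(Y)-\Phi(X)-\langle\mathcal AX,Y-X\rangle\ge\|X\|_1\|Y-X\|^2.\tag{10}$$

Under the hypotheses of Lemma 3,

$$\|\mathcal SY-\mathcal SX\|\le\big(1-\|X\|_1-\|Y\|_1+C\mu^2\big)\|Y-X\|.\tag{11}$$

*Proof.* Let $P(v)=\frac13\int|v-X(y)|^3dy$. By symmetry,

$$P'(X)=\mathcal AX,\qquad\int P(X)=2\Phi(X),\qquad P''\ge2\|X\|_1.$$

Let $\nu$ be the distribution of $Y$ minus that of $X$. It has zero mass and zero mean, so $\nu=\omega''$ for a compactly supported continuous function $\omega$. The fourth derivative of $|x|^3$ is twelve times the Dirac mass. Hence

$$\Phi(Y)+\Phi(X)-\int P(Y)=\tfrac16\iint|x-y|^3\,d\nu\,d\nu=2\int_{\mathbb R}\omega^2\ge0.$$

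Thus $\Phi(Y)-\Phi(X)\ge\int(P(Y)-P(X))$, and Taylor's formula gives (10).

Adding (10) to its counterpart with $X,Y$ exchanged gives

$$\langle\mathcal AY-\mathcal AX,Y-X\rangle\ge(\|X\|_1+\|Y\|_1)\|Y-X\|^2.$$

Together with $\|\mathcal AY-\mathcal AX\|\le8\mu\|Y-X\|$ and Lemma 3, this proves (11). ■

## 5. THEORETICAL ANALYSIS

Assumptions A1–A3 hold throughout.

### 5.1. The Limiting Wave

Write $\mu_n=\|F_n\|_\infty$.

**Theorem 5.** There is $\sigma\in\mathcal X$ with values in $\{-1,0,1\}$ and $m=\|\sigma\|_1>0$ such that

$$\theta F(\cdot,\theta)\longrightarrow\bar F:=\frac{\sigma}{1+m}$$

boundedly and almost everywhere. There are absolute constants $\delta,C$ such that, whenever $\mu_n\le\delta$,

$$\sum_{j\ge n}\mu_j^2\le2\mu_n,\qquad|F_n|\le C\mu_n^2\ \text{ on }Z:=\{\sigma=0\}.\tag{12}$$

*Proof.* Injectivity gives $\mu_n>0$, and Lemma 2 gives $\mu_n\to0$. Put $U_n=F_n/\mu_n$. For $\|U\|_\infty\le1$ define

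$$\ell_U(v)=2\|U\|_1+\frac1v\int(v-|U|)_+^2,\qquad\ell_U(0)=2\|U\|_1.$$

This is nondecreasing in $v\in[0,1]$ and jointly continuous in $v$ and $U\in L^1$. Also $\ell_U(1)=1+\|U\|^2$. By (9) and Lemma 3,

$$F_{n+1}=\mu_nU_n\big(1-\mu_n\ell_{U_n}(|U_n|)\big)+O(\mu_n^3).$$

The function $v\mapsto v(1-\mu_n\ell_{U_n}(v))$ has derivative at least $1-4\mu_n$. Taking suprema therefore gives

$$\mu_{n+1}=\mu_n-(1+\|U_n\|^2)\mu_n^2+O(\mu_n^3).\tag{13}$$

This yields $\mu_n\asymp1/n$ and the first part of (12). Dividing the two expansions gives

$$U_{n+1}=(1+\mu_n\beta_n)U_n+O(\mu_n^2),\qquad\beta_n=\ell_{U_n}(1)-\ell_{U_n}(|U_n|)\in[0,2].$$

So the bounded sequence $|U_n|$ is nondecreasing up to summable errors, and $U_{n+1}-U_n\to0$. It follows that $U_n$ has a pointwise limit $\sigma$, with $|\sigma|\ge|U_n|-C\mu_n$. This proves the rest of (12) and shows that $\|\sigma\|_\infty=1$.

The same recursion gives $\sum\mu_n\beta_n|U_n|<\infty$, whereas $\sum\mu_n=\infty$. Hence $\ell_\sigma(|\sigma|)=\ell_\sigma(1)$ wherever $\sigma\ne0$. If $|\sigma|<1$ on a set of positive measure, then $\ell_\sigma(v)<\ell_\sigma(1)$ for all $v<1$. In every case, therefore, $|\sigma|\in\{0,1\}$.

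Finally, (13) gives $n\mu_n\to1/(1+m)$, and $|F(\theta)-F_n|\le4\mu_n^2$ on $[n,n+1]$. ■

In the original variables, $\lambda^2t^2\|u(t)\|^2\to16m/(1+m)^2$. From now on put

$$\gamma=2\|\bar F\|_1=\frac{2m}{1+m},\qquad k=1+2\gamma=\frac{1+5m}{1+m}.$$

By (9), $\mathcal A\bar F=\bar F$. The derivative of $\mathcal A$ at $X$ is the symmetric operator

$$\mathcal L_X\zeta(s)=2\int|X(s)+X(y)|\,(\zeta(s)+\zeta(y))\,dy.$$

Using $|\sigma(s)+\sigma(y)|=1+\sigma(s)\sigma(y)$ for $s\notin Z$, we find on $\mathcal X$

$$\mathcal L_{\bar F}\zeta=\frac2{1+m}\big(m\zeta1_Z+\zeta1_{Z^c}+\langle\sigma,\zeta\rangle\sigma\big).\tag{14}$$

This operator acts as $\gamma$ on functions supported in $Z$, as $2$ on $\sigma$, and as $2/(1+m)$ on the remaining orthogonal complement. Its least eigenvalue is $\gamma$, including when $m=1$.

### 5.2. The Gain of the Averaged Flow

The contraction (11) weakens when the approximation has smaller amplitude than the solution. One might therefore expect finite errors to be amplified more than infinitesimal ones. The next result rules this out.

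**Proposition 6.** Let $G_\theta=-\mathcal AG+f$ in $\mathcal X$ on $[\theta_0,1]$, where $\theta_0>0$, $f$ is piecewise constant in $\theta$, and $G(\theta_0)=\bar F/\theta_0$. Then

$$\|G(1)-\bar F\|^2\le\frac1k\int_{\theta_0}^1\|f\|^2\,d\theta.$$

*Proof.* Put $E=G-\bar F/\theta$ and

$$W(\theta,E)=\Phi(\bar F/\theta+E)-\Phi(\bar F/\theta)-\langle\mathcal A(\bar F/\theta),E\rangle-\frac\gamma{2\theta}\|E\|^2.$$

By (10), $W\ge0$. With $M=\nabla_EW$ the equation becomes $E_\theta=-\gamma E/\theta-M+f$. The function $W$ is homogeneous of degree three in $(1/\theta,E)$, so $\theta\,\partial_\theta W=\langle E,M\rangle-3W$.

Let $b=k/(2+\gamma)\in(0,1]$, and set

$$V=\frac k\theta\|E\|^2+2bW,\qquad Q=\tfrac12\nabla_EV=\frac k\theta E+bM.$$

Differentiating along the solution and completing the square in $f$ gives

$$\begin{aligned}\frac{dV}{d\theta}={}&\|f\|^2-\|f-Q\|^2-b(2-b)\|M\|^2-\frac{6b}\theta W\\&+\frac{k(k-1-2\gamma)}{\theta^2}\|E\|^2+\frac{2b(1-\gamma+k)-2k}{\theta}\langle E,M\rangle.\end{aligned}$$

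Both coefficients in the second line vanish, so $dV/d\theta\le\|f\|^2$. Since $V(\theta_0)=0$ and $V(1)\ge k\|E(1)\|^2$, the claim follows. ■

### 5.3. The Lower Bound

In this subsection and the next, constants may depend on the transient.

**Theorem 7.** For every $\rho_0>0$,

$$\liminf_{T\to\infty}\frac{K(T,\rho_0)}T\ge\frac{1+m}{1+5m}\ge\frac13.$$

This remains true if only one prescribed member of $(r_c,r_m)$, $r_0$, $r_v$ is allowed to be nonzero.

*Proof.* By (14), choose $\zeta\in\mathcal X$ with $\|\zeta\|=1$ and $\mathcal L_{\bar F}\zeta=\gamma\zeta$. Fix a large $n_0$ and let $\epsilon=N^{-5}$.

During each period $[n,n+1]$ with $n_0\le n<N$, force (1) by a total amount $\epsilon n^\gamma\zeta(s)$ along the characteristic $s$. Apply this amount at a uniform rate, or as a jump at the reservoir, or as a jump at the valve. These choices produce the three types of residual. In each case (2) is an equality, so

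$$R^2=\epsilon^2\sum_{n_0\le n<N}n^{2\gamma}\sim\epsilon^2N^k/k\longrightarrow0.$$

Picard iteration and Grönwall's inequality give a bounded solution on each period, with

$$\tilde F_{n+1}=\mathcal S\tilde F_n+\epsilon n^\gamma\big(\zeta+O(\|\tilde F_n\|_\infty+\epsilon n^\gamma)\big)$$

in $L^\infty$. By induction and nonexpansiveness, $\|D_n\|_\infty\le C\epsilon n^{1+\gamma}\le CN^{-3}$. Lemma 3 and the Lipschitz continuity of $\phi'$ now give

$$D_{n+1}=D_n-\mathcal L_{F_n}D_n+\epsilon n^\gamma\zeta+O(\epsilon n^{\gamma-1}).$$

By Theorem 5, $n\mathcal L_{F_n}\zeta\to\gamma\zeta$ in $L^2$. Hence $p_n=\langle D_n,\zeta\rangle/\epsilon$ satisfies

$$p_{n+1}=(1-\gamma/n)p_n+(1+o(1))n^\gamma$$

as $n\to\infty$, uniformly in $N>n$. Summation gives $p_N\sim N^{1+\gamma}/k$.

By (4), the final fraction of a period changes $D$ by $O(\|D_N\|_\infty/N)$. Therefore $\|D(\theta_T)\|^2\ge(1-o(1))NR^2/k$, and (3) completes the proof. ■

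The examples need not be rough. If $u$ is Lipschitz, smoothing $\zeta$ in the interior construction makes $\tilde u$ Lipschitz and changes the quotient arbitrarily little. The quotient is continuous under bounded convergence in $H^1$. The lower bound therefore holds for any class of networks that is dense, in this sense, among Lipschitz pairs with the exact initial and reservoir data.

### 5.4. The Matching Upper Bound

**Theorem 8.** There is $\rho_0>0$, depending on the system and the transient but not on $T$, such that

$$\lim_{T\to\infty}\frac{K(T,\rho_0)}T=\frac{1+m}{1+5m}.$$

*Proof.* Only the upper bound remains. Write $X_n=\tilde F(\cdot,n)$, $\xi_n=X_{n+1}-\mathcal SX_n$ and $g_n=g_{[n,n+1]}$.

*Step 1: reduction to the return map.* Fix a sufficiently small absolute $\delta_1$, and choose $n_0$ with $\mu_{n_0}\le\delta_1/2$. For small $\rho_0$, finitely many applications of Lemma 1(a) give $\|D_{n_0}\|\le CR\le\delta_1/2$. This covers the closure phase.

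If $n\ge n_0$ and $\|X_n\|\le\delta_1$, apply Lemma 1(b) to the exact solution starting from $X_n$. It gives

$$\|\xi_n\|\le\big(1+C(\|X_n\|+R)\big)\|g_n\|\le2\|g_n\|.\tag{15}$$

By (6), $\|X_{n+1}\|\le\delta_1/(1+c\delta_1)+2R$, which is at most $\delta_1$ for small $\rho_0$. So (15) holds for all $n_0\le n<N$. This fixes $\rho_0$.

For the final fraction of a period, Lemma 1(a) gives

$$\|D(\theta_T)\|\le\big(1+C(\mu_N+\|D_N\|+R)\big)\big(\|D_N\|+R\big),\tag{16}$$

where the first factor is at most two.

Fix $0<\eta<\gamma/4$, and put $L=\lfloor\eta N\rfloor$ and $z=N^{3/2}R$. Below, $o(1)$ refers to $N\to\infty$ at fixed $\eta$, uniformly in $\tilde u$.

*Step 2: the range $z\ge\eta^{-2}$.* By (2), (6) and (8),

$$\|D_N\|\le\mu_N+\frac1{cL}+2\sqrt L\,R\le\Big(\frac C{\eta z}+2\sqrt\eta\Big)\sqrt NR\le C\sqrt{\eta N}\,R.$$

Assume from now on that $z\le\eta^{-2}$. For large $N$ and $L\le n\le N$, nonexpansiveness gives $\|D_n\|\le CR+2\sqrt nR\le3\sqrt nR$. Hence $\|X_n\|\le C_\eta/N$. The first factor in (16) is then $1+o(1)$, and (15) improves to

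$$\sum_{n=L}^{N-1}\|\xi_n\|^2\le(1+o(1))R^2.\tag{17}$$

*Step 3: removal of concentrated residuals.* Let $\hat\xi_n=\xi_n1_{\{|\xi_n|\le\Lambda/N^2\}}$, with $\Lambda$ to be chosen. Starting from $X^\circ_L=Y_L=F_L$, define

$$X^\circ_{n+1}=\mathcal SX^\circ_n+\xi_n,\qquad Y_{n+1}=\mathcal SY_n+\hat\xi_n.$$

Then $\|X_N-X^\circ_N\|\le\|D_L\|\le3\sqrt{\eta N}R$. Both new sequences stay within $2\sqrt NR=2z/N$ of $F_n$ in $L^2$. The pointwise inequality in (6), combined with (8), gives

$$|X^\circ_N|,\ |Y_N|\le\frac{B_\eta}N+J,\qquad J=\sum_{n=N-L}^{N-1}|\xi_n|,\qquad\|J\|\le2\sqrt{\eta N}R,$$

with $B_\eta$ independent of $\Lambda$.

Let $H=|X^\circ_N-Y_N|$. Nonexpansiveness in $L^1$ gives

$$\|H\|_1\le\sum\|\xi_n-\hat\xi_n\|_1\le4N^2R^2/\Lambda.$$

Since $H\le\min(H,2B_\eta/N)+2J$,

$$\|H\|\le\big(2B_\eta\|H\|_1/N\big)^{1/2}+2\|J\|\le\Big(\sqrt{8B_\eta/\Lambda}+4\sqrt\eta\Big)\sqrt NR.$$

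Choose $\Lambda=8B_\eta/\eta$. Then

$$\|X_N-Y_N\|\le8\sqrt{\eta N}R,\qquad\|Y_n\|_\infty\le\mu_L+\Lambda/N\le C_\eta/N.$$

*Step 4: the range $z\le\eta$.* For $L\le n<N$,

$$\|F_n\|_1+\|Y_n\|_1\ge2\|F_n\|_1-2\eta/N\ge(\gamma-2\eta-o(1))/n.$$

Put $\gamma_1=\gamma-3\eta$. By (11), for large $N$,

$$\|Y_{n+1}-F_{n+1}\|\le(1-\gamma_1/n)\|Y_n-F_n\|+\|\xi_n\|.$$

Iteration, Cauchy–Schwarz and (17) give

$$\|Y_N-F_N\|^2\le\sum_{n=L}^{N-1}\Big(\frac{n+1}N\Big)^{2\gamma_1}\sum_{n=L}^{N-1}\|\xi_n\|^2\le(1+o(1))\frac{NR^2}{k-6\eta}.$$

*Step 5: the range $\eta\le z\le\eta^{-2}$.* Let $G$ be as in Proposition 6, with $\theta_0=L/N$ and $f=N^2\hat\xi_n$ on $[n/N,(n+1)/N)$. Since $|f|\le\Lambda$ and $\mathcal AG$ has the sign of $G$, we have $|G|\le C_\eta$. By Lemma 3,

$$NY_{n+1}=NY_n+\frac1N\big(-\mathcal A(NY_n)+N^2\hat\xi_n\big)+O_\eta(N^{-2}).$$

This is Euler's scheme for $G$, up to the stated error. The map $\mathcal A$ is $L^2$-Lipschitz on bounded subsets of $\mathcal X$. The initial discrepancy $\|NF_L-N\bar F/L\|$ is $o(1)$ by Theorem 5. The discrete Grönwall inequality gives $\|NY_N-G(1)\|=o(1)$.

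By (17), $\int\|f\|^2\le(1+o(1))z^2$. Proposition 6 and Theorem 5 yield $N\|Y_N-F_N\|\le z/\sqrt k+o(1)$. As $z\ge\eta$,

$$\|Y_N-F_N\|\le(k^{-1/2}+o(1))\sqrt NR.$$

Combining the three ranges with (16) and (3),

$$\limsup_{T\to\infty}\sqrt{K(T,\rho_0)/T}\le\max\big\{C\sqrt\eta,\ (k-6\eta)^{-1/2}+8\sqrt\eta\big\}.$$

Let $\eta\to0$. ■

### 5.5. Which Constants Occur

**Theorem 9.** For every $\lambda>0$, every nonzero $\sigma\in\mathcal X$ with values in $\{-1,0,1\}$ is the limiting wave of a bounded transient with $T_c=0$. The limits in Theorem 8 therefore fill $[1/3,1)$.

*Proof.* Define $m$ and $\bar F$ from $\sigma$, and fix $\beta$ with $2/(1+m)<\beta<2$. Note that $\beta>1$. We seek an orbit $F_n=\bar F/n+E_n$, $n\ge n_0$, with $\|E_n\|_\infty\le n^{-\beta}$. Since $\mathcal A\bar F=\bar F$, Lemma 3 turns $F_{n+1}=\mathcal SF_n$ into

$$E_{n+1}=(\mathrm{Id}-\mathcal L_{\bar F}/n)E_n+Q_n(E_n).$$

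Here $\|Q_n(0)\|_\infty\le Cn^{-3}$, and $Q_n$ is $Cn^{-\beta}$-Lipschitz on the ball of radius $n^{-\beta}$.

Consider first a given source of size $n^{-\beta-1}$. The spectral projections of (14) are bounded on $L^\infty$. Sum the component with eigenvalue $2$ forward from $n_0$. Sum the other components, whose eigenvalues $\nu$ are below $\beta$, backward from infinity. The estimates

$$\sum_{j<n}(j/n)^2j^{-\beta-1}\le Cn^{-\beta},\qquad\sum_{j\ge n}(j/n)^\nu j^{-\beta-1}\le Cn^{-\beta}$$

give a solution of size $Cn^{-\beta}$, linear in the source, with $C$ independent of $n_0\ge3$.

Now insert $Q_n(E_n)$ as the source, and use the norm $\sup_nn^\beta\|E_n\|_\infty$. The resulting map sends zero to a point of norm $O(n_0^{\beta-2})$. On the unit ball its Lipschitz constant is $O(n_0^{1-\beta})$. It has a fixed point for large $n_0$. Take $F_{n_0}$ as the initial state. ■

These examples are exceptional when $m<1$, because the zero sets of different solutions can overlap only where the data nearly agree.

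**Lemma 10.** There are absolute $\delta,C$ with the following property. Let $X,Y\in\mathcal X$ be nonzero, with $\|X\|_\infty,\|Y\|_\infty\le\mu\le\delta$. Let $Z_X,Z_Y$ be the zero sets of their limiting waves. Then

$$|Y-X|\le C\mu\|Y-X\|\quad\text{on }Z_X\cap Z_Y.$$

*Proof.* Let $X_n,Y_n$ be the orbits and $D_n=Y_n-X_n$. In this proof $\mu_n$ is the larger of their supremum norms. Put

$$\alpha_n=\|X_n\|_1+\|Y_n\|_1,\qquad\Pi_n=\prod_{j<n}(1-\alpha_j).$$

By (12), $\sum\mu_n^2\le4\mu$. Thus (11) gives $\|D_n\|\le C\Pi_n\|D_0\|$. By Theorem 5, $\lim n\alpha_n\le1$, so $\Pi_n\ge n^{-1-o(1)}$.

Fix $s\in Z_X\cap Z_Y$. By (12), $|X_n(s)|,|Y_n(s)|\le C\mu_n^2$. The first terms in (9) differ by

$$2\|Y_n\|_1Y_n-2\|X_n\|_1X_n=\alpha_nD_n+(\|Y_n\|_1-\|X_n\|_1)(X_n+Y_n).$$

For the second terms, both partial derivatives of $\operatorname{sgn}(x)(|x|-|y|)_+^2$ are bounded by $2|x|$. With Lemma 3 this gives

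$$D_{n+1}(s)=(1-\alpha_n)D_n(s)+O\big(\mu_n^2(|D_n(s)|+\|D_n\|)\big).$$

Hence $x_n=|D_n(s)|/\Pi_n$ satisfies

$$x_n\le(1+C\mu_n^2)x_{n+1}+C\mu_n^2\|D_0\|.$$

Also $x_n\to0$, because $D_n(s)=O(n^{-2})$. Iteration gives $x_0\le C\mu\|D_0\|$. ■

**Theorem 11.** Let $\lambda>0$.

(a) The states $w(\cdot,T_c)$ with $m=1$ form a dense $G_\delta$ subset of $\mathcal X$, and also of $\mathcal X\cap C(\mathbb T)$, in the supremum norm.

(b) There is an absolute $C_*$ such that $m=1$ whenever $w=w(\cdot,T_c)$ is Lipschitz on $\mathbb T$ and

$$|w|+|w_x|>C_*\lambda\|w\|_\infty\|w_x\|\quad\text{almost everywhere}.$$

*Proof.* (a) By (12), $m$ is at least the measure of $\{|F_n|>C\mu_n^2\}$ whenever $\mu_n<\delta$. By Theorem 5 these measures tend to $m$. Each is lower semicontinuous in $F_0$. So $\{F_0\ne0:m>1-\epsilon\}$ is open.

For density, choose a continuous $\chi\in\mathcal X$ with $|\chi|\le1$, and with $|\chi|=1$ outside a set of measure less than $\epsilon$. Given $F_0\ne0$, take $n$ large. For small real $a$, let $Z_a$ be the zero set associated with $F_n+a\chi$.

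By Lemma 10, the sets $Z_a\cap\{|\chi|=1\}$ are pairwise disjoint up to null sets. All but countably many are therefore null, and those values of $a$ give $m>1-\epsilon$. Since $\mathcal S^n$ is open and preserves $m$, such states have preimages arbitrarily close to $F_0$. Baire's theorem finishes the proof.

(b) Antiperiodicity gives $\mu:=\|F_0\|_\infty\le\|\partial_sF_0\|$. Taking $L^2$ norms in the hypothesis then gives $\mu<1/C_*$, so Lemma 10 applies if $C_*$ is large.

For $a>0$, the function $F(s-2a,\theta+a)$ also solves (1). Its zero set is $Z+2a$, and its initial value is within $4\mu^2a$ of $F_0(s-2a)$. On $Z\cap(Z+2a)$, Lemma 10 therefore gives

$$|F_0(s-2a)-F_0(s)|\le Ca\mu\|\partial_sF_0\|.$$

Let $a\to0$ along a sequence for which $1_{Z+2a}\to1_Z$ almost everywhere. Together with (12), this shows that $|F_0|+|\partial_sF_0|\le C\mu\|\partial_sF_0\|$ on $Z$. For large $C_*$ the hypothesis forces $Z$ to be null. ■

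**Corollary 12.** Start from the steady state $(-\lambda x,1)$, with orifice law $\psi(h)=\sqrt{(1+(h+\lambda)/h_0)_+}$ and $h_0>0$. Let $\tau$ be Lipschitz, with $\tau(0)=1$ and $\dot\tau\le-c<0$ on $(0,T_c)$. Suppose either that $T_c\le2$, or that the closure is linear with $T_c=2.5$ and $h_0\ge1$. Then the limit in Theorem 8 is $1/3$ for all sufficiently small $\lambda>0$.

*Proof.* First let $\lambda=0$. Up to sign and reflection, a half period of $w(\cdot,T_c)$ is the outgoing wave $v=(q-h)(1,\cdot)$ on $[T_c-2,T_c]$, where $v=1$ at negative times.

For $0\le t\le2$ the valve discharge solves $q=\tau\psi(1-q)$, and $v=2q-1$. Here $\dot q=\dot\tau\psi/(1+\tau\psi')$ is bounded away from zero until closure. In the second case, for $2\le t\le2.5$ the incoming wave $q+h$ lies in $[0.6,1]$, while $q\le0.2\sqrt2$. So $v\le0.4\sqrt2-0.6<0$ there. In both cases $|w|+|w_x|$ has a positive lower bound at closure, and $h\ge0$ at the valve up to $T_c$.

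Near this solution the valve reflection is a smooth function of $\tau$, $\lambda$ and the incoming wave. The map $q\mapsto\phi(q)$ is locally Lipschitz on $W^{1,\infty}$. Picard iteration along the finitely many reflections therefore shows that friction changes $w(\cdot,T_c)$ by $O(\lambda)$ in $W^{1,\infty}$. Apply Theorem 11(b). ■

The second case covers the closure time and static head of the case study in [1].

## 6. DISCUSSION

### 6.1. The Residual Threshold Is Necessary

For very large residuals, friction blocks the flow and head accumulates without loss. With the orifice law, take

$$\tilde h=h+\lambda A^2b(t)^2\int_0^x(1-y)^2dy,\qquad\tilde q=q-Ab(t)(1-x),\qquad b(t)=\sqrt{t+\epsilon}-\sqrt\epsilon.$$

As $A\to\infty$, the residuals $r_m$ and $r_v$ are $O(A)$, and $r_0=0$. The error and $r_c$ have order $A^2$. The quotient defining $K$ tends to $b(T)^4/\int_0^T((b^2)')^2\,dt$, which tends to $T$ as $\epsilon\to0$. Thus $K(T,\infty)\ge T$, and Theorem 8 fails without a restriction on $\rho$.

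### 6.2. Short Horizons

The gain from friction takes time to appear. Let $T'=T-T_c$, and let $\bar q$ bound $|q|$ after closure. For $\zeta\in\mathcal X$ with $\|\zeta\|=1$, take $\tilde w=w+\epsilon(t-T_c)_+\zeta(x-t)$. This has no boundary residual, and $\|f(t)\|\le\epsilon(1+2\lambda\bar qT')+O(\epsilon^2)$. Hence

$$K(T,\rho_0)\ge\frac{T'}{(1+2\lambda\bar qT')^2}.$$

For the parameters of [1], with $\bar q\le1$, this exceeds $5.1$, against the constant $2T\approx16.7$ used there. Sharpening the interior constant can then reduce that part of the error bound by less than a factor of two.

### 6.3. Limitations

Theorem 8 gives no convergence rate, and its threshold depends on the exact transient. It identifies the best attainable constant but is not itself a computable finite-horizon certificate. We have not evaluated $C_*$, so Corollary 12 makes no claim at the particular friction number of [1]. The exceptional states of Theorem 9 are bounded initial data, and we have not shown that a closure from steady flow can produce them.

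## 7. CONCLUSION

For a bounded water hammer transient that is still moving when the valve closes, and residuals below a fixed threshold, the optimal squared stability constant is asymptotic to $\frac{1+m}{1+5m}T$. The transient enters this limit only through the support of its limiting wave. For generic states that wave is square, and the error is at most $(1+o(1))\sqrt{T/3}\,\rho$. No positive friction number gives a smaller limit, and exact imposition of the boundary conditions does not lower it.

## REFERENCES

[1] M. Salem and M. Saif. Physics-informed neural networks for real-time state estimation in high-altitude hydropower cascades. *Journal of Modern Energy Research*, 7:1–24, 2026.

[2] S. Mishra and R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. *IMA Journal of Numerical Analysis*, 43, 2023.

[3] B. Hillebrecht and B. Unger. Certified machine learning: rigorous a posteriori error bounds for PDE defined PINNs. arXiv:2210.03426, 2022.

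[4] S. Halilovic and O. Heinzel. Certifying physics-informed surrogates for PDE-constrained optimization. arXiv:2612.36920.

[5] A. Haraux. $L^p$ estimates of solutions to some non-linear wave equations in one space dimension. *International Journal of Mathematical Modelling and Numerical Optimisation*, 1, 2009.

[6] Y. Chitour, M. Kafnemer, P. Martinez, and B. Mebkhout. $L^p$ asymptotic stability of 1D damped wave equation with nonlinear distributed damping. arXiv:2406.12085, 2024.

[7] M. Liao. Universal boundedness and sharp growth and decay rates for nonlinearly damped wave equations. arXiv:2612.42797.

[8] M. Ghisi, M. Gobbino, and A. Haraux. Quantization of energy and weakly turbulent profiles of the solutions to some damped second order evolution equations. arXiv:1701.08604, 2017.

[9] S. C. Chikwendu and J. Kevorkian. A perturbation method for hyperbolic equations with small nonlinearities. *SIAM Journal on Applied Mathematics*, 22, 1972.

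[10] A. Corli, I. Gasser, M. Lukáčová-Medvid'ová, A. Roggensack, and U. Teschke. A multiscale approach to liquid flows in pipes I: the single pipe. *Applied Mathematics and Computation*, 219, 2012.

[11] E. Yao, G. Kember, and D. Hansen. Analysis of water hammer attenuation in applications with varying valve closure times. *Journal of Engineering Mechanics*, 141(1), 2015.

[12] D. Benedetto, E. Caglioti, and M. Pulvirenti. A kinetic equation for granular media. *RAIRO Modélisation Mathématique et Analyse Numérique*, 31, 1997.

[13] E. Caglioti and C. Villani. Homogeneous cooling states are not always good approximations to granular flows. *Archive for Rational Mechanics and Analysis*, 163, 2002.

[14] O. Lopes. Uniqueness and radial symmetry of minimizers for a nonlocal variational problem. *Communications on Pure and Applied Analysis*, 18, 2019.

[15] J. C. Willems. Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.
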